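# Estimating the Prices of Stability and Anarchy of Subanalytic Stochastic Nash Games at Nearly the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the price of stability (PoS) and the price of anarchy (PoA) of a stochastic Nash game can be estimated from $K$ noisy cost evaluations. We assume that the expected costs and constraints are continuous and subanalytic on a box, that the noise has bounded variance, and that the two ratios are defined. We require no monotonicity, convexity, differentiability, sharpness, or uniqueness of equilibrium. First, we construct an estimator whose error on every such game is $K^{-1/2}$ times a power of $\log K$. The result extends to every number defined from the expected data by a first-order formula with bounded quantifiers. Second, for semialgebraic data we remove the logarithms and prove a central limit theorem. Third, we prove lower bounds within the class of monotone games. The rate $K^{-1/2}$ cannot be improved, no fixed power of the logarithm suffices for all analytic games, and no rate holds for all $C^\infty$ games. The constants and the power of the logarithm depend on the game, which is unavoidable. The guarantees concern the number of samples, not running time.

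## 1 Introduction

This paper asks how many simulation runs are needed to measure the efficiency of a stochastic Nash game. There are $N$ players. Given the strategies $x^{(-i)}$ of the others, player $i$ solves

$$
\begin{aligned}
&\text{minimize}_{x^{(i)}} && f_i(x^{(i)};x^{(-i)})\triangleq\mathbb E\big[f_i((x^{(i)};x^{(-i)}),\xi)\big]\\
&\text{subject to} && x^{(i)}\in X_i\triangleq\{y\in[0,1]^{n_i}:\psi_i(y)\le0\}.
\end{aligned}
$$

The constraint function $\psi_i$ may also be an expectation. Put $n\triangleq\sum_i n_i$ and $X\triangleq\prod_iX_i$. Let $\mathrm{NE}$ be the set of profiles in which each strategy is a global solution of its player's problem. For a system cost $f(x)\triangleq\mathbb E[f(x,\xi)]$, the quantities of interest are

$$
\boxed{\ \mathrm{PoS}\triangleq\frac{\min_{x\in \mathrm{NE}}f(x)}{\min_{x\in X}f(x)},\qquad
\mathrm{PoA}\triangleq\frac{\max_{x\in \mathrm{NE}}f(x)}{\min_{x\in X}f(x)}.\ }\tag{1}
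$$

We collect the expected data in the map $g\triangleq(f_1,\dots,f_N,f,\psi_1,\dots,\psi_N)$. One simulation run returns a noisy value of $g$ at one chosen point. The difficulty is that the ratios (1) are discontinuous functions of $g$.

**Example (instability of the ratios).** Two players choose $x_1,x_2\in[0,1]$ and both pay $(x_1-x_2)^4+\xi(x_1+x_2)$, where $\xi$ is standard normal. Let $f(x)=2+2x_1-x_2$. The game is monotone and its equilibria form the diagonal, so $\mathrm{PoS}=2$ and $\mathrm{PoA}=3$. If $\mathbb E[\xi]$ is replaced by a sample mean, the only equilibrium is $(0,0)$ or $(1,1)$, each with probability $1/2$. The plug-in estimator is therefore inconsistent. One can restore consistency by admitting $\epsilon$-equilibria, with $\epsilon$ above the noise level $K^{-1/2}$. However, the best $\epsilon$-equilibrium costs $2-\epsilon^{1/4}$, so this introduces a bias of order at least $K^{-1/8}$.

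**Existing literature.** Kaushik and Yousefian [1] obtained rates for convex optimization over the solutions of a monotone variational inequality. Jalilzadeh, Yousefian, and Ebrahimi [2] treated the stochastic problem and applied it to the PoS. For monotone, weakly sharp games with convex $f$, they bound the error of a ratio of expected estimates by $\mathcal O(K^{-1/4})$. Khalafi and Boob [3] reach $K^{-1/2}$ for the underlying bilevel problem when a sharpness threshold is known. Deterministic and finite-sum versions are studied in [4, 5]. All of these results use monotonicity.

For general finite games, Cousins et al. [6] estimate properties that are Lipschitz in the payoffs, and they identify the discontinuity of the PoA as an obstruction to estimating it. Estimators based on relaxed constraints, as in [7], have rates that depend on an error-bound exponent.

**Gap in the literature.** Weak sharpness already fails in the example. Without it, the works above leave open whether degeneracy of the equilibria must worsen the exponent of $K$. They also give no rate for either ratio in nonconvex or nonmonotone games.

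**Main contributions.** We show that regularity of the expected data, rather than degeneracy of the equilibria, decides whether the exponent $1/2$ is attainable. Suppose that $g$ is continuous, the noise has bounded variance, and the ratios (1) are defined. The results for the PoS are as follows.

| Expected data | Attained on every game | Not attainable on every game |
|---|---|---|
| Semialgebraic | $K^{-1/2}$, with a normal limit | $o(K^{-1/2})$ |
| Subanalytic | $K^{-1/2}(\log K)^{\gamma}$, with $\gamma$ depending on the game | $K^{-1/2}(\log K)^{\gamma}$ for any fixed $\gamma$ |
| $C^\infty$ | – | any rate |

The upper bounds also hold for the PoA and for the coordinates of a best equilibrium. They are pointwise in the game, like the universal learning rates of [8].

The main step is a deterministic result (Theorem 1). Every number defined from a continuous subanalytic map by a formula with bounded quantifiers can be recovered to accuracy $\epsilon$ from $\operatorname{polylog}(1/\epsilon)$ values of the map. Each value may be in error by $\epsilon/\operatorname{polylog}(1/\epsilon)$. The procedure needs a finite certificate, which the statistical estimator selects from the data.

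Several ingredients come from earlier work. Following a path and extrapolating its Puiseux series is the power series endgame of [9]; see also [10] for extrapolation of regularized problems and [11] for well-conditioned weights. Describing definable objects by regular solutions of equations is a method of o-minimal geometry [12, 13], where the basic functions are smooth. Removing negations by a Łojasiewicz inequality is in the spirit of [14]. Selecting among countably many closed hypotheses follows [15, 16]. Our central addition is Lemma 5. It replaces nested global minimizations of nonsmooth functions by regular equations that contain only function values.

**Outline of the paper.** Section 2 gives the core algorithm and the assumptions. Section 3 collects background results, and Section 4 analyzes the algorithm. Section 5 constructs the estimators. Section 6 proves the lower bounds.

**Notation.** We write $\|\cdot\|$ for the maximum norm of a vector and $\|\cdot\|_\infty$ for the uniform norm of a function. "Subanalytic" means globally subanalytic, that is, definable in the real field with restricted analytic functions. A map on $[0,1]^n$ is extended to $\mathbb R^n$ by composing it with the projection onto the cube. The constant $C$ may change from line to line.

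## 2 Algorithm Outline

We treat all the quantities of interest at once. Let $g:[0,1]^n\to\mathbb R^d$ be continuous.

**Definition 1 (Terms and formulas).** A *term* is an expression
$$P\big(x,g(p_1(x)),\dots,g(p_r(x))\big),$$
where $P$ is a polynomial and the $p_i$ are polynomial maps, all with rational coefficients. A *formula* $\Phi(c)$ is built from inequalities "term $\ge0$" by Boolean operations and quantifiers over $[0,1]$, and has one free real variable $c$. A *system* is a vector $H(x,z)$ of terms with as many components as there are unknowns $z$. The variables $x$ are its parameters.

Fix a formula $\Phi$. Let $\mathcal D$ be the set of continuous subanalytic maps $g$ for which exactly one number $c$ satisfies $\Phi$. Call this number $v(g)$.

For a game, "$x\in X$" is a conjunction of inequalities between terms. The statement "$x\in\mathrm{NE}$" says that $x\in X$ and that $f_i(x)\le f_i(y^{(i)};x^{(-i)})$ for all $y\in X$ and all $i$. Hence the PoS is defined by the formula

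$$
\exists x\in\mathrm{NE}\ \exists y\in X\ \forall x'\in \mathrm{NE}\ \forall y'\in X:\quad f(x)\le f(x'),\quad f(y)\le f(y'),\quad f(x)=cf(y).\tag{2}
$$

Reversing the first inequality defines the PoA.

We will show that $v(g)$ is the limit, as $h\downarrow0$, of the first coordinate of a path $z(h)\in\mathbb R^\ell$ that solves a system $H(h,z)=0$. The conditioning of this system is polynomial in $1/h$. Algorithm 1 follows the path to moderately small values of $h$ and extrapolates to $h=0$. It uses the nodes and weights

$$
s_i\triangleq\frac{i^2}{8m^2},\qquad \omega_i\triangleq2(-1)^{i+1}\binom{2m}{m+i}\Big/\binom{2m}{m},\qquad i=1,\dots,m.\tag{3}
$$

Its basic step is a *refinement* of a point $\hat z$ at $h$, with radius $r$ and integer parameter $\lambda$. This step evaluates $\|H(h,\cdot)\|$, using approximate values of $g$, on the grid
$$\hat z+\tfrac{r}{4\lambda^2}\{-4\lambda^2,\dots,4\lambda^2\}^\ell.$$
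It replaces $\hat z$ by the lexicographically first minimizer and then halves $r$.

> **Algorithm 1: Path following with extrapolation**
>
> **Input:** an integer $m\ge5$ and a *certificate* $(H,z^0,p,q,a)$, consisting of a system, a rational vector, and three positive integers.
>
> 1. Set $\lambda_0:=2^{pq}$ and $\lambda:=(8m^2)^{pq}$. Request all values of $g$ with tolerance $2^{-m}m^{-a}$.
> 2. For $i=1,\dots,m$:
>    - (a) Start from $h:=2^{-q}$, $\hat z:=z^0$, and $r:=1/(2\lambda_0)$. Refine with parameter $\lambda_0$ until $r\le1/(4\lambda)$.
>    - (b) Lower $h$ to $s_i^q$ in $4\lambda^2$ equal steps. After each step, set $r:=1/(2\lambda)$ and refine once with parameter $\lambda$.
>    - (c) Refine with parameter $\lambda$ until $r\le2^{-m}/(4m)$. Set $V_i:=\hat z_1$.
> 3. Return $\sum_{i=1}^m\omega_iV_i$.

There are countably many certificates. A certificate is *valid for* $g\in\mathcal D$ if, for every $m\ge5$, Algorithm 1 requests at most $m^a$ values and returns a number within $2^{-m}$ of $v(g)$ whenever all answers meet the tolerance.

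We use the following assumptions.

**Assumption 1 (Problem properties).** The expected data $g$ are continuous and subanalytic on $[0,1]^n$. The set $\mathrm{NE}$ is nonempty, and $\min_Xf\ne0$.

**Assumption 2 (Random samples).** A run at $x$ returns $g(x,\xi)$, where $\xi$ is a fresh independent sample. The mean of $g(x,\xi)$ is $g(x)$, and each component has variance at most $\nu^2$. The constant $\nu$ need not be known.

**Remark 1.** Semialgebraic functions are subanalytic, as are functions that are analytic near the cube. The class is closed under composition, maxima, rational powers, and partial minimization. For example, the networked Cournot model of [2] has semialgebraic expected data for every rational price exponent and every number of firms.

If the $X_i$ are known compact convex subanalytic sets and the simulator runs only on $X$, we compose the costs with the projection onto $X$ and take $\psi_i=\operatorname{dist}(\cdot,X_i)$.

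**Remark 2.** Assumption 1 concerns the expectations, and the expectation of a subanalytic integrand need not be subanalytic. The results of [2, 3] do not need subanalyticity, so neither class of games contains the other.

## 3 Preliminaries and Background

We use the following standard facts.

**Lemma 1 (Subanalytic geometry [17, 18, 19]).**

(a) Sets defined from subanalytic sets by first-order formulas are subanalytic.

(b) A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. In a subanalytic family of sets, the finite members have bounded cardinality.

(c) Finitely many subanalytic sets admit a compatible cylindrical decomposition into finitely many subanalytic $C^1$ cells. A subanalytic function on an open set is $C^1$ outside a closed subanalytic null set. A subanalytic family of nonempty sets has a subanalytic selection.

(d) For small $h>0$, a subanalytic function of $h$ is a convergent series in $h^{1/q}$, for some integer $q$, with finitely many negative powers. A continuous subanalytic function on a compact box is Hölder continuous.

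(e) For a subanalytic function $\varphi(x,t)$ there is a positive integer $\kappa$ with the following property. For each $x$, either $\varphi(x,t)=0$ for all small $t>0$, or $|\varphi(x,t)|\ge t^\kappa$ for all small $t>0$. How small $t$ must be may depend on $x$.

The next lemma shows that the nodes (3), which are only polynomially close to zero, give exponential accuracy.

**Lemma 2 (Stable extrapolation).** Let $V$ be holomorphic near the disk $|s|\le1/2$, with $|V-V(0)|\le1$ on that disk. Suppose that $m\ge5$ and $|V_i-V(s_i)|\le2^{-m}/(4m)$ for all $i$. Then $|\sum_i\omega_iV_i-V(0)|\le2^{-m}$.

*Proof.* A finite difference of order $2m$ annihilates polynomials of smaller degree. Thus
$$\sum_{i=-m}^m(-1)^i\binom{2m}{m+i}i^{2j}=0\qquad(0\le j<m).$$
This gives $\sum_i\omega_i=1$ and $\sum_i\omega_is_i^j=0$ for $1\le j<m$. Also, $\sum_i|\omega_i|\le2m$.

By Cauchy's estimates, the Taylor terms of $V$ of degree at least $m$ sum to at most $\frac43 4^{-m}$ in absolute value on $[0,1/8]$. The total error is therefore at most $\frac83m4^{-m}+2^{-m-1}\le2^{-m}$. ∎

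We estimate values of $g$ by the componentwise median of the means of $L\triangleq\lceil32\log K\rceil$ equal groups of runs.

**Lemma 3 (Median of means; see [20]).** Under Assumption 2, the estimate from $T\ge L$ runs has error at most $2\nu/\sqrt{\lfloor T/L\rfloor}$ with probability at least $1-dK^{-4}$.

*Proof.* Fix a component. By Chebyshev's inequality, each group mean exceeds this error with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups do so with probability at most $e^{-L/8}\le K^{-4}$. ∎

## 4 Performance Analysis

In this section we fix $g\in\mathcal D$ and show that it has a valid certificate. We first replace the formula by an optimization problem.

A *min–max function* is a function obtained from a term by successively minimizing or maximizing some of its variables over $[0,1]$. Such functions are continuous and subanalytic. They are closed under negation, under substitution of rational polynomials, and, after renaming bound variables, under addition. They are also closed under pairwise minima and maxima. Indeed,
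$$\min\{u,u'\}=\min_{y\in[0,1]}\,[yu+(1-y)u'],$$
and nonnegative factors pass through the inner minimizations and maximizations.

**Lemma 4 (From a formula to a minimizer).** Let $M>|v(g)|$ be an integer. There is a min–max function $w$ of one variable that is nonnegative on $[0,1]$ and has exactly one zero $y^*$ there. This zero satisfies $v(g)=M(2y^*-1)$.

*Proof.* Say that a min–max function $\varphi\ge0$ *represents* a set $A\subseteq[0,1]^k$ if, for $x\in[0,1]^k$,
$$x\in A\iff\varphi(x,t)=0\text{ for some }t\in(0,1].$$
For a term $T$, the set $\{T\ge0\}$ is represented by $\max\{-T,0\}$. A union is represented by a pairwise minimum. A projection is represented by minimizing over the eliminated variable.

Next consider complements. Suppose that $\varphi$ represents $A$, and take $\kappa$ from Lemma 1(e). If $x\notin A$, then $\varphi(x,\cdot)$ is continuous and positive on $(0,1]$. Hence there is $s\in(0,1]$ with $\varphi(x,t)\ge st^\kappa$ for all $t\in[0,1]$. Conversely, such an inequality implies $x\notin A$. The complement of $A$ is therefore represented by
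$$\varphi'(x,s)\triangleq\max_{t\in[0,1]}\max\{st^\kappa-\varphi(x,t),0\}.$$

By induction on the formula, some $\varphi$ represents the singleton $\{y^*\}$ defined by $\Phi(M(2y-1))$. Choose a rational $t_0\in(0,1)$ such that $\varphi(y^*,\cdot)$ has a zero in $[t_0,1]$. Then
$$w(y)\triangleq\min_{t\in[0,1]}\varphi\big(y,t_0+(1-t_0)t\big)$$
has the required properties. ∎

We now replace optimization by equations.

**Definition 2 (Implicit approximation).** A solution $z$ of a system $H(x,z)=0$ is *regular* if $H$ is $C^1$ near $(x,z)$ and $\partial_zH(x,z)$ is invertible.

A subanalytic function on an open box is *implicit* if there are finitely many systems and a subanalytic null set $Z$ with the following property. Near each point outside $Z$, the function is the first coordinate of a $C^1$ family of regular solutions of one of these systems.

A continuous subanalytic function $u:\mathbb R^k\to\mathbb R$ is *approximable* if, for every bounded open box $B$, there is an implicit function $\tilde u$ on $B\times(0,1)$ such that $|\tilde u(x,h)-u(x)|\le h$ everywhere. We allow $k=0$, in which case $B$ is a point.

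Every term $u$ is approximable, by the system $z-u(x)=0$ and Lemma 1(c). The negative of an approximable function is approximable.

The next lemma handles minimization. A minimizer may be degenerate, nonisolated, or located at a kink. We instead seek a point of nearly minimal value at which a finite difference takes a prescribed small value. A counting argument shows that one of finitely many prescribed values gives a regular equation.

**Lemma 5 (Removing one minimization).** Let $w:\mathbb R^{k+1}\to\mathbb R$ be approximable, let $u(x)\triangleq\min_{y\in[0,1]}w(x,y)$, and let $B\subset\mathbb R^k$ be a bounded open box. There are constants $C,\alpha,h_0>0$ and finitely many systems with parameters $(x,h)$ such that the following holds. For almost every $(x,h)\in B\times(0,h_0)$, one of the systems has a regular solution with two coordinates $z_1$ and $y$ satisfying

$$
y\in[0,1],\qquad w(x,y)\le u(x)+Ch^\alpha,\qquad|z_1-w(x,y)|\le h^3.\tag{4}
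$$

In particular, $u$ is approximable.

*Proof.* Let $\tilde w$ be an implicit approximation of $w$ on $B\times(-1,3)\times(0,1)$, with exceptional set $Z$. Let $\alpha\le1$ be a Hölder exponent of $w$ on $\overline B\times[-1,3]$. For fixed $(x,h)$ and $y\in[0,1]$, put
$$D(y)\triangleq w(x,y+h)-w(x,y),\qquad \tilde D(y)\triangleq\tilde w(x,y+h,h^3)-\tilde w(x,y,h^3).$$
Then $D$ is continuous and $|\tilde D-D|\le2h^3$.

*Exceptional points and values.* Let $E$ be the set of $y\in[0,1]$ for which $(x,y,h^3)$ or $(x,y+h,h^3)$ lies in $Z$. By Fubini's theorem and Lemma 1(b), $E$ is finite for almost every $(x,h)$. We consider only such parameters.

The function $\tilde D$ is $C^1$ near each point outside $E$. Define
$$S\triangleq\{\tilde D(y):y\in[0,1]\setminus E,\ \tilde D'(y)=0\}.$$
The points $y$ in this definition form finitely many points and intervals, and $\tilde D$ is constant on each interval. So $S$ is finite. Both $E$ and $S$ vary in subanalytic families, and Lemma 1(b) gives an integer $J$, independent of $(x,h)$, with
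$$|E|+|S|\le J.\tag{5}$$
Set $h_0\triangleq1/(J+4)$ and let $h<h_0$.

*An interval of near-minimizers.* Let $y^*$ minimize $w(x,\cdot)$ on $[0,1]$. If $y^*<h$, then $w(x,0)\le u(x)+Ch^\alpha$.

Otherwise put $y_-\triangleq y^*-h$, so that $D(y_-)\le0$. Let $y_+$ be the first point of $[y_-,1]$ at which $D=(J+2)h^2$, or let $y_+=1$ if there is no such point. Every $y\in[y_-,y_+]$ has the form $y'+ih$, where $y'\in[y_-,y^*)$ and $i$ is an integer with $0\le i\le1/h$. Therefore

$$
w(x,y)=w(x,y')+\sum_{l=0}^{i-1}D(y'+lh)\le u(x)+Ch^\alpha+(J+2)h.\tag{6}
$$

After enlarging $C$, we are in one of two cases.

*Case 1: $w(x,0)$ or $w(x,1)$ is at most $u(x)+Ch^\alpha$.* Suppose that this holds at $0$. By (5), one of the points $jh$ with $0\le j\le J$ lies outside $E$. Let $H$ be a system that describes $\tilde w$ near $(x,jh,h^3)$. Then
$$H(x,y,h^3,z)=0,\qquad y-jh=0$$
has a regular solution $(z,y)$. By Hölder continuity it satisfies (4), with a larger $C$. At the other endpoint, use the points $1-jh$.

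*Case 2: $D(y_-)\le0$ and $D(y_+)=(J+2)h^2$.* For $j=1,\dots,J+1$ we have $\tilde D(y_-)<jh^2<\tilde D(y_+)$. Define
$$y_j\triangleq\sup\{y\in[y_-,y_+]:\tilde D(y)\le jh^2\}.$$
This point lies in the closures of both $\{\tilde D\le jh^2\}$ and $\{\tilde D>jh^2\}$. Continuity of $D$ gives $|D(y_j)-jh^2|\le2h^3$. Since $h<1/4$, the points $y_j$ are distinct.

By (5), there is an index $j$ with $y_j\notin E$ and $jh^2\notin S$. For this index, $\tilde D$ is continuous at $y_j$, so $\tilde D(y_j)=jh^2$. It follows that $\tilde D'(y_j)\ne0$.

Let $H$ and $\bar H$ describe $\tilde w$ near $(x,y_j,h^3)$ and $(x,y_j+h,h^3)$, respectively. Consider the system
$$H(x,y,h^3,z)=0,\qquad \bar H(x,y+h,h^3,\bar z)=0,\qquad \bar z_1-z_1-jh^2=0$$
in the unknowns $(z,\bar z,y)$. It has a solution with $y=y_j$ and $z_1=\tilde w(x,y_j,h^3)$. In its Jacobian, the block $\operatorname{diag}(\partial_zH,\partial_{\bar z}\bar H)$ is invertible. By implicit differentiation, the Schur complement of this block is $\tilde D'(y_j)\ne0$. The solution is thus regular, and it satisfies (4) by (6).

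The two cases use finitely many systems, which proves the first assertion.

*Approximability of $u$.* Being a regular solution that satisfies (4) is a subanalytic condition. By Lemma 1(c), we can select a system and such a solution subanalytically in $(x,h)$. Outside a closed subanalytic null set, the selected system is locally constant and the solution is $C^1$.

Let $\tilde u$ equal $z_1$ where a solution was selected, and $u(x)$ elsewhere. Then $\tilde u$ is implicit and $|\tilde u-u|\le(C+1)h^\alpha$. Replacing $h$ by $(h/2)^\kappa$, for a large integer $\kappa$, gives an approximation on $B\times(0,1)$ with error at most $h$. ∎

Combining the two lemmas gives the path used by Algorithm 1.

**Proposition 1 (A polynomially conditioned path).** There are a system $H(h,z)$, positive integers $p$ and $q$, and a $C^1$ path $z:(0,2^{-q}]\to\mathbb R^\ell$ with the following properties.

(i) For every $h\in(0,2^{-q}]$ and $\lambda\ge h^{-p}$, we have $\|z(h)\|\le\lambda$, $\|z'(h)\|\le\lambda$, and
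$$
\lambda^{-1}\|\zeta-z(h)\|\le\|H(h,\zeta)\|\le\lambda\|\zeta-z(h)\|\quad\text{whenever }\|\zeta-z(h)\|\le\lambda^{-1}.\tag{7}
$$

(ii) The function $s\mapsto z_1(s^q)$ on $(0,1/2]$ extends to a function $V$ as in Lemma 2, with $V(0)=v(g)$.

*Proof.* By Lemma 5 and induction, every min–max function is approximable. Apply Lemma 5 once more, with $k=0$, to the function $w$ of Lemma 4. Select solutions subanalytically. For all small $h$, they are regular solutions of a single system and form a $C^1$ path.

Their coordinate $y(h)\in[0,1]$ satisfies $w(y(h))\to0$, so $y(h)\to y^*$. Add a new first unknown and the equation setting it equal to $M(2y-1)$. We obtain a subanalytic path $z(h)$ of regular solutions with $z_1(h)\to v(g)$.

For each fixed $h$, regularity implies that the inequalities in (i) hold for some $\lambda\ge1$. They then hold for every larger $\lambda$. The infimum of the admissible values is a subanalytic function of $h$. By Lemma 1(d), it is smaller than $h^{-p}$ for some $p$ and all small $h$.

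Lemma 1(d) also gives $z_1(s^{q_0})=V_0(s)$ for small $s>0$, where $V_0$ is holomorphic near zero and $V_0(0)=v(g)$. Take $q=jq_0$ and $V(s)=V_0(s^j)$. For a sufficiently large integer $j$, both (i) and (ii) hold. ∎

**Theorem 1 (Stable recovery from few values).** Every $g\in\mathcal D$ has a valid certificate. Thus, for some integer $a$ and every $m\ge5$, Algorithm 1 finds $v(g)$ to accuracy $2^{-m}$ from at most $m^a$ values of $g$, each subject to an arbitrary error of at most $2^{-m}m^{-a}$.

*Proof.* Take $H$, $p$, and $q$ from Proposition 1. Choose a rational $z^0$ within $1/(2\lambda_0)$ of $z(2^{-q})$.

Consider a refinement with parameter $\lambda\ge h^{-p}$ and $\|\hat z-z(h)\|\le r\le1/(2\lambda)$. Suppose that $H$ is evaluated with error at most $r/(8\lambda)$. All grid points are within $1/\lambda$ of $z(h)$, so (7) applies to them. One grid point is within $r/(8\lambda^2)$ of $z(h)$ and therefore has $\|H\|\le r/(8\lambda)$. The selected point then has $\|H\|\le3r/(8\lambda)$, so it is within $r/2$ of $z(h)$. Thus refinement preserves the inequality $\|\hat z-z(h)\|\le r$.

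In step 2(a), we have $\lambda_0=h^{-p}$. In steps 2(b) and 2(c), we have $h\ge s_1^q$ and hence $\lambda\ge h^{-p}$. Each change of $h$ is at most $1/(4\lambda^2)$, so it moves $z(h)$ by at most $1/(4\lambda)$. This justifies resetting $r$ to $1/(2\lambda)$. Consequently $|V_i-V(s_i)|\le2^{-m}/(4m)$, and Lemma 2 gives the claimed accuracy.

It remains to choose $a$. Note that $\lambda=(8m^2)^{pq}$ is polynomial in $m$. The algorithm makes $\mathcal O(m(\lambda^2+m))$ refinements, each on at most $(8\lambda^2+1)^\ell$ points. The number of requested values is therefore polynomial in $m$.

Every radius used in a refinement is at least $\min\{2^{-m}/(4m),1/(4\lambda)\}$. All grid points have norm at most $\lambda+1$, and $g$ is bounded. Hence errors of size $\tau\le1$ in the values of $g$ change $H$ by at most $C\lambda^C\tau$. For a sufficiently large $a$, the tolerance $\tau=2^{-m}m^{-a}$ gives the accuracy assumed above for every $m\ge5$, and at most $m^a$ values are requested. ∎

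## 5 Approximating the Prices of Stability and Anarchy

To obtain an estimator, we must select a certificate from the data. A rough uniform estimate of $g$ cannot distinguish a class of maps from its closure, and $v$ is discontinuous. The next lemma resolves this difficulty.

**Lemma 6 (Countably many patterns).** There is a countable set of *patterns* such that every $g\in\mathcal D$ has at least one pattern and the following holds. If $g^1,g^2,\ldots\in\mathcal D$ share a pattern and converge uniformly to $g\in\mathcal D$, then $v(g^l)\to v(g)$.

*Proof.* Write $\Phi$ in prenex form. Order its $k$ variables with $c$ first, followed by the quantified variables from outermost to innermost. Given $g\in\mathcal D$, choose an integer $M>|v(g)|$. Take a cylindrical $C^1$ decomposition of $[-M,M]\times[0,1]^{k-1}$ such that every term of $\Phi$ has constant sign on each cell.

The cells at successive levels form a finite tree. Above each nonterminal cell lie finitely many strictly ordered sections, the first and last of which are the endpoints of the next interval. The children of the cell are the graphs of these sections and the bands between them.

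Parametrize each cell by an open cube $(0,1)^\ell$, recursively. A graph uses the parameters of its base. A band between sections $\zeta^-$ and $\zeta^+$ uses one more parameter $t$, through $(1-t)\zeta^-+t\zeta^+$. Every section then becomes a bounded subanalytic $C^1$ function on an open cube.

By Lemma 1(d), there is an integer $\kappa$ such that, for every $\rho\in(0,1/2]$, the following hold on the cubes $[\rho,1-\rho]^\ell$:

1. Each section is Lipschitz with constant $\rho^{-\kappa}$.
2. Consecutive sections differ by at least $\rho^\kappa$.
3. Each term that is nonzero on a terminal cell has absolute value at least $\rho^\kappa$.

Indeed, the best Lipschitz constants and the reciprocals of these minima are finite, monotone, subanalytic functions of $\rho$. The pattern consists of $M$, $\kappa$, the ordered tree, and the signs.

Now suppose that $g^l\to g$ and that all the $g^l$ share a pattern. By property 1 and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which all sections converge locally uniformly. By property 2, the limiting sections remain strictly ordered. By induction on the level, they define a cylindrical partition with the same tree. By property 3 and uniform convergence, the terms formed with $g$ have the same signs on this partition.

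Eliminating the quantifiers from the innermost outward shows that the tree and the signs determine the first-level cells on which $\Phi$ holds. For each $g^l$, it holds on just one such cell, the point $v(g^l)$. The corresponding limiting point is therefore $v(g)$. Since the initial subsequence was arbitrary, $v(g^l)\to v(g)$. ∎

Enumerate all pairs consisting of a pattern and a certificate. Let $\mathcal G_j$ be the set of $g\in\mathcal D$ that have the pattern of the $j$th pair and for which its certificate is valid. These sets depend on $\Phi$ but not on the unknown map.

> **Algorithm 2: Estimating $v(g)$ from $K$ runs**
>
> 1. Divide the cube into $\lceil K^{1/(2n)}\rceil^n$ equal subcubes. Share $\lfloor K/2\rfloor$ runs equally among their centers, and form a piecewise constant estimate $\hat g$ by medians of means.
> 2. Select the least $j$ such that $\inf_{g'\in\mathcal G_j}\|\hat g-g'\|_\infty\le1/\log K$. Let $a$ be the last entry of its certificate.
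> 3. Let $m\ge5$ be the largest integer with $4^mm^{3a}(\log K)^2\le K$.
> 4. Run Algorithm 1 with this certificate. Answer each request by a median of means of $\lfloor K/(2m^a)\rfloor$ fresh runs. Return the output as $\hat v_K$.
>
> If a step cannot be carried out, return $0$.

**Theorem 2 (Subanalytic data).** Let $g\in\mathcal D$ and let Assumption 2 hold. Algorithm 2 uses at most $K$ runs. There are constants $\gamma$ and $K_0$, depending on $\Phi$, $g$, and $\nu$, such that

$$
\mathbb P\left(|\hat v_K-v(g)|\le\frac{(\log K)^\gamma}{\sqrt K}\right)\ge1-K^{-2}\qquad\text{for all }K\ge K_0.
$$

*Proof.* Steps 1 and 4 each use at most $K/2$ runs. Step 1 has $\mathcal O(\sqrt K)$ centers and uses order $\sqrt K$ runs at each. Since $g$ is Hölder continuous, Lemma 3 shows that, for large $K$,
$$\|\hat g-g\|_\infty\le1/\log K$$
with probability at least $1-K^{-3}$.

Let $j^*$ be the least index for which $g$ lies in the uniform closure of $\mathcal G_{j^*}$. This index exists by Theorem 1 and Lemma 6. Each of the finitely many earlier classes is at positive distance from $g$. So, for large $K$, step 2 selects $j^*$ on the event above.

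Apply Lemma 3 conditionally to each request in step 4. With probability at least $1-dK^{-3}$, every answer has error at most
$$C\nu\sqrt{\frac{m^a\log K}{K}}\le\frac{C\nu}{\sqrt{\log K}}\,2^{-m}m^{-a}.$$
For large $K$, this is at most half the tolerance.

Choose $g^l\in\mathcal G_{j^*}$ with $g^l\to g$. The same answers meet the full tolerance for $g^l$ once $l$ is large. Validity of the certificate gives $|\hat v_K-v(g^l)|\le2^{-m}$, and Lemma 6 then gives $|\hat v_K-v(g)|\le2^{-m}$.

Finally, maximality of $m$ implies
$$2^{-m}\le\frac{2(m+1)^{3a/2}\log K}{\sqrt K}.$$
Since $m=\mathcal O(\log K)$, the result follows. ∎

For semialgebraic data, one correction step removes the logarithms. It rests on the following algebraic fact.

**Lemma 7 (An algebraic relation).** Let $g\in\mathcal D$ be semialgebraic. There are rational points $x_1,\dots,x_t$ in the cube and a polynomial $Q$ with integer coefficients such that, with $Y\triangleq(g(x_1),\dots,g(x_t))$,
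$$Q(Y,v(g))=0,\qquad\partial_cQ(Y,v(g))\ne0.\tag{8}$$
Here $c$ denotes the last variable of $Q$.

*Proof.* Let $\mathbb F$ be the field generated by the components of $g$ at all rational points of the cube. Let $R$ be the field of real numbers algebraic over $\mathbb F$. We use cylindrical decomposition and quantifier elimination over the real closed field $R$ [21].

Let $u$ be a component of $g$. Some nonzero real polynomial $P(x,y)$ vanishes on its graph. For polynomials of at most that degree, the conditions $P(x,u(x))=0$ at rational $x$ form a homogeneous linear system over $\mathbb F$. This system has a nonzero real solution, so it has a nonzero solution over $\mathbb F$. By continuity, the resulting polynomial also vanishes on the whole graph.

Take a cylindrical decomposition over $R$ compatible with the cube and the zero set of this polynomial. Above each open cell in the cube, the zero set consists of finitely many disjoint continuous sections. By connectedness, $u$ coincides with one of them on that cell. The graph of $u$ is the closure of the union of these sections, so it is definable over $R$.

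It follows that the singleton $\{v(g)\}$ is definable over $R$, and hence $v(g)\in R$. The minimal polynomial of $v(g)$ over $\mathbb F$ has simple roots and involves finitely many values of $g$. Clearing denominators gives (8). ∎

**Theorem 3 (Semialgebraic data).** For each formula $\Phi$ there are estimators $\tilde v_K$ and $\hat\sigma_K$, using at most $K$ runs, with the following property. For every semialgebraic $g\in\mathcal D$, under Assumption 2, there is $\sigma\in[0,\infty)$ such that
$$\sqrt K\,(\tilde v_K-v(g))\Rightarrow\mathcal N(0,\sigma^2),\qquad\hat\sigma_K\to\sigma\ \text{ in probability}.$$
If $\sigma>0$, the usual normal confidence intervals therefore have asymptotically exact coverage.

*Proof.* Use one third of the budget to obtain an estimate $\hat v$ from Algorithm 2. Enumerate all candidates $(x_1,\dots,x_t,Q)$ with $t\ge1$. Share the second third equally among the first $\lfloor\log K\rfloor$ candidates, and estimate the vector $Y$ of each by sample means $\hat Y$. Select the first candidate for which
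$$|Q(\hat Y,\hat v)|<K^{-1/3}<|\partial_cQ(\hat Y,\hat v)|.$$
Skip candidates that have too few runs, and return $0$ if none is selected.

For each fixed candidate, $(\hat Y,\hat v)-(Y,v(g))=o_{\mathbb P}(K^{-1/3})$. So, with probability tending to one, the selected candidate is the first that satisfies (8). Such a candidate exists by Lemma 7.

Use $\lfloor K/(3t)\rfloor$ fresh runs at each of its points to form sample means $\bar Y$. Set
$$\tilde v_K\triangleq\hat v-\frac{Q(\bar Y,\hat v)}{\partial_cQ(\bar Y,\hat v)},$$
or $\tilde v_K\triangleq0$ if the denominator vanishes. Let $\beta_i\triangleq-\nabla_{Y_i}Q/\partial_cQ$, evaluated at $(Y,v(g))$. In the Taylor expansion of $\tilde v_K$, the terms linear in $\hat v-v(g)$ cancel. By Theorem 2, the quadratic remainder is $o_{\mathbb P}(K^{-1/2})$. Thus
$$\tilde v_K-v(g)=\sum_{i=1}^t\beta_i^T(\bar Y_i-Y_i)+o_{\mathbb P}(K^{-1/2}).$$
The central limit theorem gives the claim, with
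$$\sigma^2=3t\sum_{i=1}^t\beta_i^T\operatorname{Cov}\big(g(x_i,\xi)\big)\beta_i.$$
Using sample covariances and evaluating $\beta_i$ at $(\bar Y,\hat v)$ gives a consistent estimator $\hat\sigma_K$. ∎

**Corollary 1 (Error bounds for the PoS and the PoA).** Under Assumptions 1 and 2, the conclusion of Theorem 2 holds for the PoS, for the PoA, and for each coordinate of the lexicographically smallest best equilibrium. If the expected data are semialgebraic, the conclusion of Theorem 3 also holds for these quantities. The estimators need no information about the game other than $n_1,\dots,n_N$.

*Proof.* By continuity, $X$ and $\mathrm{NE}$ are compact, so all the extrema involved are attained. Since $\min_Xf\ne0$, formula (2) and its counterpart for the PoA each define one number. Lexicographic order is a Boolean combination of polynomial inequalities, so each coordinate of the stated equilibrium is also defined by a formula. ∎

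**Remark 3.** Step 2 of Algorithm 2 is a measurable selection rule, and we give no implementation of it. We also give no bounds on $\gamma$ or $K_0$ in terms of the dimension. The results determine what the samples allow. They do not replace the methods of [2, 3] as computational tools for large monotone games.

## 6 Lower Bounds

We now show that the distinctions between the three classes of data are necessary. Games with one player suffice.

Let $X=[0,1]$, $f(x)=1+x$, and $f_1(x)=\int_0^xF(t)\,dt$, where $F$ is continuous and nondecreasing. These games are monotone, and their PoS is one plus the smallest minimizer of $f_1$. We allow each run to reveal the gradient as well, so it returns $(f_1(x),F(x),f(x))$ plus a standard normal vector.

For an adaptive, possibly randomized procedure with $K$ runs, let $\mathbb P_F$ be the law of its output. Each run contributes at most $\|F-\tilde F\|_\infty^2$ to the relative entropy between the observations under $F$ and under $\tilde F$. The chain rule and Pinsker's inequality give

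$$
\operatorname{TV}(\mathbb P_F,\mathbb P_{\tilde F})\le\sqrt K\,\|F-\tilde F\|_\infty.\tag{9}
$$

**Remark 4.** The constant map $F=-\delta$ has $\mathrm{PoS}=2$ for $\delta>0$ and $\mathrm{PoS}=1$ for $\delta=0$. By (9), no estimator is uniformly consistent, even over games with linear costs. The guarantees in Section 5 must therefore depend on the game.

**Theorem 4 (Limits of estimation).** Consider the games and the noise described above.

(i) Let $p\ge1$ be odd, and let $0<\epsilon_K=o\big((\log K)^{p-1}/\sqrt K\big)$. For every sequence of estimators $\hat v_K$, there is a game with $F$ analytic near $[0,1]$ such that
$$\mathbb P\big(|\hat v_K-\mathrm{PoS}|>\epsilon_K\big)>1/3\qquad\text{for infinitely many }K.$$
This game has a unique equilibrium. For $p=1$, the map $F$ can be taken to be affine.

(ii) There is no sequence of random intervals $I_K$, based on $K$ runs, such that for every game with $F\in C^\infty$ the length of $I_K$ tends to zero in probability and $\liminf_K\mathbb P(\mathrm{PoS}\in I_K)\ge2/3$. In particular, for any sequence $\epsilon_K\downarrow0$, no estimator has error $\mathcal O_{\mathbb P}(\epsilon_K)$ on all these games.

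*Proof.* (i) Consider the real Banach space of bounded holomorphic functions on the disk $|z-1/2|<1$ that are real on the real axis. Let $\mathcal B$ be its open ball of radius $1/4$ about zero. For $w\in\mathcal B$, set
$$u(x)\triangleq x-\tfrac12+w(x),\qquad F\triangleq u^p.$$
Cauchy's estimate gives $1/2\le u'\le3/2$ on $[0,1]$. Hence $F$ is increasing, it has one zero $\theta\in(1/4,3/4)$, and $\mathrm{PoS}=1+\theta$.

Let $\mathcal C_j$ be the set of $w\in\mathcal B$ for which $\mathbb P(|\hat v_K-\mathrm{PoS}|\le\epsilon_K)\ge2/3$ for all $K\ge j$. This set is closed in $\mathcal B$, by (9) and the continuity of $\theta$ in $w$. By Baire's theorem, it suffices to show that $\mathcal C_j$ has empty interior.

Suppose that $w$ is an interior point. Put $\mu_K\triangleq(\log K)/(8p)$ and
$$w_K(z)\triangleq w(z)+4\epsilon_K\left(\frac{\sin(\mu_K(z-\theta))}{\mu_K(z-\theta)}\right)^{p-1}.$$
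Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$, the perturbation has norm at most $4\epsilon_KK^{1/8}\to0$. So $w_K\in\mathcal C_j$ for large $K$.

The corresponding function $u_K$ satisfies $u_K(\theta)=4\epsilon_K$ and $u_K'\le3/2$. The two values of the PoS thus differ by at least $8\epsilon_K/3>2\epsilon_K$. The two success events are disjoint, so the laws of $\hat v_K$ have total variation distance at least $1/3$.

On the other hand, $|u(x)|\le\frac32|x-\theta|$ on $[0,1]$. Therefore, uniformly on this interval,
$$|u_K^p-u^p|\le C\big(|u|^{p-1}|u_K-u|+|u_K-u|^p\big)\le C\big(\epsilon_K\mu_K^{1-p}+\epsilon_K^p\big)=o(K^{-1/2}).$$
This contradicts (9). When $p=1$, the perturbation is constant, so the same argument works within the constant functions $w$.

(ii) Suppose that such intervals exist. Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Put $t_j\triangleq\frac12-2^{-j-1}$ and
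$$F_j(x)\triangleq-\sum_{i=1}^ja_i\,\chi(t_i-x),$$
where $a_1=1$ and the remaining positive coefficients are chosen recursively. The map $F_j$ is smooth and nondecreasing. Its equilibrium set is $[t_j,1]$, so its PoS is $1+t_j<3/2$.

By the assumed coverage and shrinking length, there is $K_j>K_{j-1}$, starting from $K_0=0$, such that
$$\mathbb P_{F_j}(3/2\notin I_{K_j})\ge0.6.$$
Set $a_{j+1}\triangleq\min\{a_j/2,\ 1/(20\sqrt{K_j})\}$.

The coefficients are summable, so $F\triangleq\lim_jF_j$ is smooth and nondecreasing. Its equilibrium set is $[1/2,1]$, and its PoS is $3/2$. Moreover, $\|F-F_j\|_\infty\le1/(10\sqrt{K_j})$. By (9), we have $\mathbb P_F(3/2\in I_{K_j})\le1/2$ for every $j$. This contradicts the assumed coverage.

Finally, an estimator with error $\mathcal O_{\mathbb P}(\epsilon_K)$ on every such game would yield the intervals $\hat v_K\pm\sqrt{\epsilon_K}$, which we have just ruled out. ∎
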